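# On the number of distances needed for supervised reduction

Claude

*Autonomous unpublished manuscript*

**Abstract:** Dual methods for sufficient dimension reduction compute the coordinates of an observation from distances, without forming the central subspace. We determine when this saves distance evaluations. We work in a normal inverse regression model with $p$ predictors, bounded basis functions and signal, a well-conditioned error covariance, and a training sample of polynomial size. Responses are free. Predictors are accessible only through $Q$ exact Euclidean distances, chosen with unrestricted adaptivity by a procedure that may know all the parameters. If $Q=o(p)$, the distances are asymptotically uninformative about the response of a new observation. If $Q=o(p^2/\log^{12}p)$, they are asymptotically no more informative about it than the reduction that ignores the error covariance. Given at least $Q$ training observations, that reduction can be recovered when $Q/p\to\infty$, and the sufficient reduction when $Q/p^2\to\infty$. Thus, whenever the covariance matters, reducing one observation costs as much as estimating the subspace, up to logarithms. We also obtain the minimax risk up to logarithms. The proofs rest on a new bound for adaptively sampled entries of a Gaussian Gram matrix.

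*Key words and phrases:* Adaptive sampling, inverse regression, multidimensional scaling, query complexity, sufficient dimension reduction, Wishart matrix.

## 1. Introduction

A reduction $\mathcal R(X)$ of a predictor vector $X\in\mathbb R^p$ is sufficient for a response $Y$ if
$$Y\perp\!\!\!\perp X\mid \mathcal R(X).\tag{1.1}$$
Most methods reach (1.1) in two steps, by estimating a subspace and then projecting onto it (Cook, 2007; Cook and Forzani, 2008). Only the projected coordinates enter later plots and predictions, so one may hope to skip the first step.

Xu and Wang pursued this idea in *On supervised reduction and its dual*. Building on Gower (1966, 1968) and Zhang et al. (2008), they obtained the coordinates of a new observation from its distances to the training sample. For isotropic errors their method needs only Euclidean distances. For an unknown error covariance, it first returns to the predictor space to estimate that covariance and whiten the data. They proposed, as future work, reduction from pairwise dissimilarities alone.

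This leaves a basic question. Is it cheaper to reduce one observation than to estimate the subspace? When distances are the data, a natural measure of cost is the number evaluated. With somewhat more than $p^2$ distances, one can reconstruct a multiple of $p$ observations in coordinates and run a primal method. The question is whether a dual method can do with substantially fewer.

Related questions have been studied for kernel methods. Landmark and Nyström schemes give upper bounds (Williams and Seeger, 2001; de Silva and Tenenbaum, 2004; Musco and Musco, 2017). The closest lower bounds we know are those of Cesa-Bianchi, Mansour and Shamir (2015) and Fernández, Woodruff and Yasuda (2019). For regression, these require the procedure to output an entire predictor or coefficient vector. Their hard instances are block matrices, in which a single observation can be handled by searching for its duplicates. They therefore leave open the shortcut that a dual method seeks. Some shortcuts do exist: Kong and Valiant (2018) estimate explained variance to a fixed accuracy from $p^{1-c}$ observations, even with unknown covariance.

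In this article, we show that there is no such shortcut for the reduction itself, beyond logarithmic factors. Under the normal model and boundedness conditions of Section 2, $o(p^2/\log^{12}p)$ distances reveal asymptotically nothing about a new response beyond the unwhitened reduction. This holds at every parameter value, for exact distances, and for every adaptive way of choosing them. The unwhitened reduction, in contrast, needs only slightly more than $p$ distances.

The difficulty is that distances are strongly dependent. A Wishart matrix ceases to resemble a matrix of independent normal entries once it has about $p^{1/3}$ rows (Jiang and Li, 2015; Bubeck et al., 2016). Brennan, Bresler and Huang (2021) extend this comparison to sets of entries fixed in advance. Adaptive matrix–vector queries preserve a Wishart structure (Braverman et al., 2020), but queries of single entries do not. We show that, with respect to small shifts of the observations along a fixed direction, adaptively sampled entries nevertheless behave like independent noise, up to logarithms.

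Section 2 gives the model, and Section 3 gives two methods. The lower bounds are stated in Section 4, and Section 5 contains a discussion. All proofs are in the Supplementary Materials that follow it.

## 2. An inverse regression model observed through distances

Consider the supervised inverse regression model
$$X=\mu+Bf_Y+\epsilon,\qquad \epsilon\sim N_p(0,\Delta),\qquad \epsilon\perp\!\!\!\perp Y,\tag{2.1}$$
where $f_y\in\mathbb R^r$ is a known vector of basis functions and $B=\Gamma\beta$ is $p\times r$. The training pairs $(X_i,Y_i)$, $i\le n$, and a new pair $(X_*,Y_*)$ are independent draws from (2.1). For fixed $r$ and $\kappa\ge3$, we assume throughout:

* **(C1)** $\mathrm Ef_Y=0$, $\operatorname{Var}(f_Y)=I_r$, and $|f_Y|\le\kappa$.
* **(C2)** $\|B\|\le\kappa$, and the eigenvalues of $\Delta$ lie in $[\kappa^{-1},\kappa]$.
* **(C3)** $n\le p^\kappa$.

Here $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ is the operator norm. Write
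$$\ell=\log p,\qquad \theta=\lambda_{\max}(\Delta)-\lambda_{\min}(\Delta).$$
Positive constants $c,C$ depend only on $r$ and $\kappa$, and $p$ is assumed to exceed such a constant. Total variation distance is denoted by TV.

### 2.1 Dual procedures

A *dual procedure with budget $Q\ge1$* sees $Y_1,\ldots,Y_n$ and an independent random seed. It then evaluates at most $Q$ Euclidean distances among $X_*,X_1,\ldots,X_n$. Each pair may be chosen as any measurable function of everything seen so far, and the answers are exact real numbers. Its *transcript* $T$ is the record of all that it sees.

There is no restriction on computation. In the lower bounds, the procedure may also depend on $\mu$, $B$, $\Delta$ and the law of $Y$. The problem remains nontrivial because distances do not reveal the coordinate system.

### 2.2 Two reductions

Let $W=\Delta^{-1}B$, and define
$$R=W^\top(X_*-\mu),\qquad R_0=B^\top(X_*-\mu).$$
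The columns of $W$ span the central subspace, and $R$ is a sufficient reduction. It equals $\beta^\top$ times the coordinate vector $\Gamma^\top\Delta^{-1}(X_*-\mu)$ that is the limit, up to rotation, in Theorem 1 of Xu and Wang. We call $R_0$ the *Euclidean reduction*. It is sufficient when $\operatorname{span}(B)$ is invariant under $\Delta$, and in particular for isotropic errors.

## 3. Two methods

**The Euclidean method.** Four distances determine an inner product of differences, since
$$2\langle a-b,\,a'-b'\rangle=|a-b'|^2+|b-a'|^2-|a-a'|^2-|b-b'|^2 .$$
With $m=\lfloor Q/4\rfloor$, set
$$\hat R_0=\frac1m\sum_{i=1}^m f_{Y_i}\langle X_i-X_{m+i},\,X_*-X_{2m+i}\rangle ,$$
and set $\hat R_0=0$ if $m=0$.

**The landmark method.** Let $m=\lfloor Q/(p+1)\rfloor-1$. If $m\le p$, set $\hat R=0$ and $\hat W=0$. Otherwise, evaluate the distances from $X_*,X_1,\ldots,X_m$ to $X_1,\ldots,X_{p+1}$. Almost surely, these determine the $m+1$ points up to a rigid motion.

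From the $m$ training points, compute the sample mean $\hat\mu$ and covariance $\hat\Sigma$. Let $\hat B$ be the sample covariance of $X$ with $f_Y$, with singular values truncated at $\kappa$. Let $\hat\Delta$ be $\hat\Sigma-\hat B\hat B^\top$, with eigenvalues truncated to $[\kappa^{-1},\kappa]$. Set
$$\hat W=\hat\Delta^{-1}\hat B,\qquad \hat R=\hat W^\top(X_*-\hat\mu).$$
The value of $\hat R$ does not depend on the rigid motion, and we compare $\hat W$ with $W$ in a common frame.

**Proposition 1.** *Assume (C1)–(C3) and $n\ge Q$. Then*
$$\mathrm E|\hat R_0-R_0|^2\le \frac{Cp}{Q},\qquad \mathrm E|\hat R-R|^2+\mathrm E\|\hat W-W\|^2\le \frac{Cp^2}{Q}.$$

Both methods are elementary, and neither needs $\mu$, $B$ or $\Delta$. The second is really a primal method: it estimates $W$, after which each further observation costs $p+1$ distances.

## 4. Theoretical properties

### 4.1 What a budget can reveal

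Let $\mathcal F=\operatorname{span}(B,W)$, and let $P_{\mathcal F}$ and $P_B$ be the orthogonal projections onto $\mathcal F$ and $\operatorname{span}(B)$. For $\xi\in\mathcal F$, let $\mathbb P_\xi$ be the law of $T$ given $P_{\mathcal F}(X_*-\mu)=\xi$.

**Theorem 1.** *Assume (C1)–(C3), and consider any dual procedure with budget $Q$. Let $\xi,\xi'\in\mathcal F$ have norms at most $\ell$. Then*
$$\operatorname{TV}(\mathbb P_\xi,\mathbb P_{\xi'})\le C|\xi-\xi'|\sqrt{Q/p}+C/\ell .\tag{4.1}$$
*If, in addition, $B^\top\xi=B^\top\xi'$, then*
$$\operatorname{TV}(\mathbb P_\xi,\mathbb P_{\xi'})\le C\theta\,|\xi-\xi'|\,\ell^6\sqrt Q/p+C/\ell .\tag{4.2}$$

So displacements orthogonal to $B$ require a budget larger by a factor of nearly $p$. It follows that the whole transcript can be simulated from $R_0$.

**Corollary 1.** *For any dual procedure under (C1)–(C3), there are $T_0$, independent of $(X_*,Y_*)$, and $T_1$, conditionally independent of $(X_*,Y_*)$ given $R_0$, such that*
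$$\begin{aligned}
\operatorname{TV}\{(Y_*,R,T),(Y_*,R,T_0)\}&\le C\sqrt{Q/p}+C/\ell,\\
\operatorname{TV}\{(Y_*,R,T),(Y_*,R,T_1)\}&\le C\theta\ell^6\sqrt Q/p+C/\ell .
\end{aligned}$$

Hence, if $Q=o(p^2/\ell^{12})$, no dual procedure asymptotically improves on the best rule based on $R_0$, for any bounded loss in predicting $Y_*$. With two classes the conclusion is explicit. Let $\Phi$ denote the standard normal distribution function.

**Corollary 2.** *Assume (C1)–(C3) and $n\ge Q$. Let $f_Y=Y=\pm1$ with equal probabilities, and let $|B|\ge\kappa^{-1}$. As $p\to\infty$, the smallest misclassification probability of a dual procedure is, up to $o(1)$,*
$$\begin{cases}
1/2, & Q=o(p),\\[2pt]
\Phi\{-|B|^2/(B^\top\Delta B)^{1/2}\}, & Q/p\to\infty,\ \ Q=o(p^2/\ell^{12}),\\[2pt]
\Phi\{-(B^\top\Delta^{-1}B)^{1/2}\}, & Q/p^2\to\infty .
\end{cases}$$

As a toy example, let $B$ be the first coordinate vector. Let $\Delta$ be the identity, except for a correlation of $0.9$ between the first two errors. The three limits are $50\%$, about $15.9\%$, and about $1.1\%$. Raising the budget from $p^{1.01}$ to $p^{1.99}$ leaves the best limiting error unchanged.

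### 4.2 Estimating the reduction

**Theorem 2.** *Assume (C1)–(C3).*

*(i) At every parameter value, every estimate $\tilde R$ produced by a dual procedure with budget $Q$ satisfies*
$$\mathrm E|\tilde R-R|^2\ge c\|W\|^2\min\Big(1,\frac pQ\Big)+c\|(I-P_B)W\|^2\min\Big(1,\frac{p^2}{\theta^2Q\ell^{12}}\Big),$$
*where the second term is zero if $\theta=0$.*

*(ii) Let $n\ge Q$ and $0\le\theta_0\le1/2$. Let $\mathcal M$ be the minimax value of $\mathrm E|\tilde R-R|^2$ over models with $\|B\|\le1$ and $\|\Delta-I\|\le\theta_0$. Then*
$$c\Big\{\min\Big(1,\frac pQ\Big)+\min\Big(\theta_0^2,\frac{p^2}{Q\ell^{12}}\Big)\Big\}\le\mathcal M\le C\Big\{\min\Big(1,\frac pQ\Big)+\min\Big(\theta_0^2,\frac{p^2}{Q}\Big)\Big\}.$$

By part (i), consistent estimation of $R$ with $Q=O(p^2/\ell^{12})$ requires $\|(I-P_B)\Delta^{-1}B\|\to0$. This is an asymptotic form of the requirement that $\operatorname{span}(B)$ be invariant under $\Delta$, as in the extended principal fitted component model of Cook (2007).

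When $\|(I-P_B)\Delta^{-1}B\|$ stays away from zero, the landmark method is optimal up to logarithms. This is so even for one new observation, and even against procedures that know the parameters.

### 4.3 Adaptively sampled Gram matrices

Theorem 1 is deduced from the following result, which involves no regression model.

**Theorem 3.** *Let $n\le p^\kappa$, and let $a\in\mathbb R^p$ be a unit vector. Let $s_i\in\mathbb R^p$ and $\delta_i\in\mathbb R$ be fixed, with*
$$|s_i|\le p,\qquad |\langle a,s_i\rangle|\le\ell,\qquad |\delta_i|\le\delta\le\ell^{-2}\qquad(i\le n).$$
*Under $\mathrm P_t$, let $x_i=s_i+t\delta_ia+g_i$, where the $g_i$ are independent $N_p(0,I)$. For any procedure that adaptively evaluates at most $Q$ inner products $\langle x_i,x_j\rangle$, with $i=j$ allowed, the laws of its transcript under $\mathrm P_0$ and $\mathrm P_1$ satisfy*
$$\operatorname{TV}\le C\delta\ell^5\sqrt{Q/p}+C/\ell .$$

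Up to logarithms, this is the bound one would obtain if every evaluation carried fresh normal noise of variance $p$.

The proof bounds the curvature of the log-likelihood of the answers. A shift of the answers is absorbed, to first order, by moving the vectors within one block of coordinates. The second-order remainder is a Gram matrix, and is passed to the other blocks. Its cost there is controlled because likelihood ratios have mean at most one under any sampling rule. Repeating the argument over $\log p$ blocks improves a polynomial curvature bound to a constant one.

## 5. Discussion

Under model (2.1) and (C1)–(C3), we have identified when a dual reduction saves distances. For isotropic errors, a mean squared error of $\varepsilon$ at one observation takes of order $p/\varepsilon$ distances, a factor $p$ fewer than the landmark method uses. When the error covariance moves the central subspace a fixed amount away from $\operatorname{span}(B)$, small $\varepsilon$ takes $p^2/\varepsilon$ distances, up to logarithms. In that case, a whitening step like that of Xu and Wang cannot be replaced by a substantially cheaper computation with Euclidean distances.

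Normality is used in the lower bounds. They remain valid as worst-case bounds over any larger class of error laws, but the statements at every parameter value are proved only for normal errors. We have not optimized the power of $\log p$. Ill-conditioned covariances, signals that grow with $p$ as in Cook, Forzani and Rothman (2012), and non-Euclidean dissimilarities are not covered.

## Supplementary Materials

Notation introduced in one section below is local to that section.

### S1. Proof of Theorem 3

Fix the random seed, and assume $\delta>0$. Put
$$L=\lceil\ell\rceil,\qquad q=\lfloor(p-1)/L\rfloor,\qquad D=\lfloor q/\ell^6\rfloor,\qquad \eta=\ell^{-3}.$$
Take $a$ as the first coordinate direction, and write $z_i=\langle a,x_i\rangle$. Split the next $Lq$ coordinates into blocks $x_i^1,\ldots,x_i^L\in\mathbb R^q$. Condition throughout on any remaining coordinates. Probabilities refer to $\mathrm P_0$ unless stated otherwise.

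**Densities for a fixed set of pairs.** Let $\mathcal E$ be a set of at most $Q$ unordered pairs, with loops allowed, and let $N_i=\{j:ij\in\mathcal E\}$. Call $i$ *heavy* if $|N_i|>D$, and *light* otherwise. The set $H$ of heavy indices has $|H|\le2Q/D$. Let $\mathcal E_0$ consist of the pairs in $\mathcal E$ with at least one light member.

Given the heavy vectors in block $b$, let $G_b(x)\in\mathbb R^{\mathcal E_0}$ be the inner products in that block, as a function of its light vectors $x$. Let $\gamma_b$ be the normal density of those light vectors, and put $U_b=G_1+\cdots+G_b$. Given the heavy vectors, $U_b$ has the density
$$\psi_1(w)=\int\gamma_1\,d\nu_w,\qquad \psi_b(w)=\int\gamma_b(x)\,\psi_{b-1}\{w-G_b(x)\}\,dx .\tag{S.1}$$
Here $\nu_w$ is the fibre measure in the coarea formula: surface measure on the regular part of $\{G_1=w\}$, divided by the normal Jacobian. Almost every point is regular, because (S.2) below provides a right inverse for the derivative whenever each light index has linearly independent neighbours. We use (S.1) as a pointwise definition.

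Let $\hat{\mathcal E}$ be the set of pairs that the procedure actually evaluates. Whether $\hat{\mathcal E}=\mathcal E$ can be decided by running the procedure on the answers indexed by $\mathcal E$. Therefore:

> $(*)$ Given all coordinates outside blocks $1,\ldots,b$, the event $\{\hat{\mathcal E}=\mathcal E\}$ is a function of $U_b$ and the heavy vectors in those blocks.

**Moving the vectors.** An *array* is a family $m=(m_{ij})$, with $i$ light and $j\in N_i$. We set $m_{ij}=0$ for heavy $i$. Write $m_i$ for row $i$, put $|m|^2=\sum_i|m_i|^2$, and define $\bar m\in\mathbb R^{\mathcal E_0}$ by $\bar m_{ij}=m_{ij}+m_{ji}$. Call $m$ *admissible* if $|m_i|\le\sqrt q$ for all $i$.

In block $b$, let $\mathbf X_N$ have rows $x_j^b$, $j\in N$. Let $\mathcal O_b$ be the open set of light vectors on which, for each light $i$, we have $|x_i^b-s_i^b|<p$ and, if $N_i$ is nonempty, $\sigma_{\min}(\mathbf X_{N_i})>\sqrt q/3$.

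For admissible $m$ and $x\in\mathcal O_b$, put $v_i(x)=\mathbf X_{N_i}^+m_i$, where $+$ denotes the pseudo-inverse. Put $v_i=0$ if $i$ is heavy or $N_i$ is empty. Then $\langle v_i,x_j^b\rangle=m_{ij}$ for $j\in N_i$, so
$$G_b(x+v)=G_b(x)+\bar m+(\langle v_i,v_j\rangle)_{ij\in\mathcal E_0},\qquad |v_i|\le 3|m_i|/\sqrt q\le3 .\tag{S.2}$$

For matrices of equal size and full row rank, $\|A^+-\tilde A^+\|\le2\|A^+\|\|\tilde A^+\|\|A-\tilde A\|$ (Wedin, 1973). Hence, for any $x,\tilde x\in\mathcal O_b$,
$$|v_i(x)-v_i(\tilde x)|^2\le C|m_i|^2q^{-2}\sum_{j\in N_i\setminus H}|x_j-\tilde x_j|^2 .$$
A light index lies in at most $D$ of the sets $N_i$, and the derivative of $v_i$ has rank at most $q$. It follows that
$$\operatorname{Lip}(v)\le C\sqrt{D/q}\le\tfrac12,\qquad \|\nabla v\|_F^2\le C|m|^2/q .\tag{S.3}$$
In particular, $x\mapsto x+v(x)$ is injective on $\mathcal O_b$. These bounds persist, with other constants, if $\sqrt q/3$ is replaced by $\sqrt q/4$.

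**Typical values.** A *test* is an $n\times n$ matrix of one of the following two kinds.

1. Choose a nonzero $\sigma\in\{0,\pm1\}^n$ and a nonempty set $J$. For $i\in J$, choose a sign $\alpha_i$ and an integer $1\le k_i\le D$. Set $m_{ij}=\alpha_i\sqrt{q/k_i}\,\sigma_j$ for $i\in J$, and set the other rows to zero. The *weight* is $|J|+|\operatorname{supp}\sigma|$.
2. Choose a set $H'$ and a sign. Set $m_{ij}=\pm\delta_i\delta_j/(2\delta^2)$ for $i,j\notin H'$, and set the other entries to zero. The weight is $|H'|+1$.

There are at most $e^{Cs\ell}$ tests of weight $s$. A test *applies* to $\mathcal E$ if all its nonzero rows are light. It then defines an array by restriction.

Recursively, let $\mathcal A_b$ be the set of $w$ with the following properties.

* **(A1)** $0<\psi_b(w)<\infty$.
* **(A2)** $\psi_b(w+\bar m)\le e^{s\ell^2}\psi_b(w)$ for every $s$ and every test $m$ of weight $s$ that applies.
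* **(A3)** At least a fraction $e^{-\eta}$ of the integral defining $\psi_b(w)$ comes from those $x\in\mathcal O_b$ that, if $b>1$, also satisfy $w-G_b(x)\in\mathcal A_{b-1}$.

**Lemma 1.** *With $\mathcal E=\hat{\mathcal E}$, we have $\mathrm P_0(U_L\notin\mathcal A_L)\le e^{-\ell^2/4}$.*

*Proof.* Condition (A1) holds almost surely for each of the finitely many sets $\mathcal E$.

For (A2), fix a test $m$, and condition on the coordinates outside blocks $1,\ldots,b$. If $m$ applies to $\mathcal E$, then $m_{ij}+m_{ji}=0$ whenever $i$ and $j$ are both heavy. So, by $(*)$,
$$\mathrm E\Big[1\{\hat{\mathcal E}=\mathcal E\}\,\frac{\psi_b(U_b+\bar m)}{\psi_b(U_b)}\Big]$$
is at most the probability that the procedure selects $\mathcal E$ when every answer is decreased by $m_{ij}+m_{ji}$. These probabilities sum to at most one over $\mathcal E$. By Markov's inequality, (A2) fails with probability at most $\sum_{s\ge1}e^{Cs\ell-s\ell^2}\le e^{-\ell^2/2}$.

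Next consider $\mathcal O_b$. For a fixed set $N$ and unit vector $u$, the vector $\mathbf X_N^\top u$ is normal with covariance $I_q$. A noncentral chi-squared variable is stochastically larger than a central one, so $\mathrm P_0(|\mathbf X_N^\top u|\le\sqrt q/2)\le e^{-cq}$. Apply this to a $p^{-2}$-net of the unit sphere, for every $N$ with $|N|\le D$. The number of events is $e^{CD\ell}=e^{o(q)}$.

With probability at least $1-e^{-cq}$, we also have $|x_i^b-s_i^b|<p$ for all $i$, and then $\|\mathbf X_N\|\le2p\sqrt D$. Hence, with probability at least $1-e^{-cq}$, the light vectors belong to $\mathcal O_b$ for all $\mathcal E$ simultaneously.

Let $\pi_b=\mathrm P_0(U_b\notin\mathcal A_b)$, with $\pi_0=0$. The fraction excluded in (A3) is a conditional probability given $U_b$ and the heavy vectors. By $(*)$, its expectation at $\mathcal E=\hat{\mathcal E}$ equals the probability of the excluded event, which is at most $\pi_{b-1}+e^{-cq}$. Markov's inequality gives
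$$\pi_b\le e^{-\ell^2/2}+2\ell^3(\pi_{b-1}+e^{-cq}).$$
Since $L\log\ell=o(\ell^2)$, the lemma follows. $\square$

The next lemma is deterministic. In it, $\mathcal E$ and the heavy vectors are fixed.

**Lemma 2.** *There are numbers $K_1,\ldots,K_L$, depending only on $p$ and $\kappa$, with $K_L\le C$ and the following property. For each $w\in\mathcal A_b$ there is an array $S$ such that, for all admissible $m$,*
$$\log\frac{\psi_b(w+\bar m)}{\psi_b(w)}\ge\langle S,m\rangle-K_b\frac{|m|^2}q-(b+1)\eta .\tag{S.4}$$

*Proof.* **Step 1: the first block.** Starting in $\mathcal O_1$, follow the flow $\dot x=v(x)$ for unit time. As long as the relevant singular values exceed $\sqrt q/4$, each vector has speed at most $4$. Each $\mathbf X_{N_i}$ then moves by at most $4\sqrt D=o(\sqrt q)$. So the singular values stay above $\sqrt q/4$, and the flow is well defined.

The resulting diffeomorphism increases $G_1$ by exactly $\bar m$. It therefore carries $\nu_w$ on $\mathcal O_1$, weighted by the Jacobian determinant, to a restriction of $\nu_{w+\bar m}$.

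By (S.3), $|\operatorname{div}v|\le\sqrt{nq}\,\|\nabla v\|_F\le C\sqrt n\,|m|$. The total displacement is at most $4|m|/\sqrt q$. Thus the log-Jacobian and the change in $\log\gamma_1$ are together at most $p^C|m|$ in absolute value. By (A3), the left side of (S.4) is at least $-\eta-p^C|m|$. Since $p^C|m|\le\eta+p^{2C}|m|^2/(4\eta)$, we obtain (S.4) with $S=0$ and $K_1\le p^{C'}$.

**Step 2: the cost of subtracting a Gram matrix.** Suppose (S.4) holds at $w\in\mathcal A_b$, and put $K=K_b+2\ell^2$. We claim that, for any vectors $v_i\in\mathbb R^q$ that vanish on $H$ and satisfy $|v_i|\le3$,
$$\log\frac{\psi_b\{w-(\langle v_i,v_j\rangle)\}}{\psi_b(w)}\ge-CK\ell^{-2}\sum_i|v_i|^2-(b+1)\eta .\tag{S.5}$$

Let $\sigma\in\{0,\pm1\}^n$ have $t\ge1$ nonzero entries, all at light indices. For light $i$, put
$$k_i=|N_i\cap\operatorname{supp}\sigma|,\qquad u_i=\sum_{j\in N_i}S_{ij}\sigma_j .$$
Then $k_i\le D$ and $\sum_ik_i\le tD$. Let $J$ be a nonempty set of light indices with $k_i\ge1$. Take the test of the first kind with these $k_i$, and with $\alpha_iu_i=|u_i|$. Its restriction has $|J|$ nonzero rows, each of norm $\sqrt q$. Comparing (S.4) with (A2) gives
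$$\sum_{i\in J}|u_i|\sqrt{q/k_i}\le K(|J|+t).$$
Apply this to the set of indices whose summands exceed $2K$. There are at most $t$ of them, and their summands total at most $2Kt$. Consequently, for any set $J$ of $s\ge t$ light indices,
$$\sum_{i\in J}|u_i|\le2Kt\sqrt{D/q}+2K\sum_{i\in J}\sqrt{k_i/q}\le4K\sqrt{stD/q}.\tag{S.6}$$

Now let $y\in\mathbb R^n$ vanish on $H$. For $\lambda>0$, put $\sigma_i^\lambda=\operatorname{sign}(y_i)1\{|y_i|>\lambda\}$, and let $n_\lambda$ be the size of the support of $\sigma^\lambda$. Define the array
$$m_{ij}(y)=\iint_{0<\lambda<\lambda'}\sigma_i^\lambda\sigma_j^{\lambda'}\,d\lambda\,d\lambda' .$$
Then $m_{ij}(y)+m_{ji}(y)=y_iy_j$ and $|m_{ij}(y)|\le|y_iy_j|$. If $y_{(1)}\ge y_{(2)}\ge\cdots$ are the ordered absolute values of the entries of $y$, then
$$\int_0^\infty\sqrt{n_\lambda}\,d\lambda=\sum_ky_{(k)}(\sqrt k-\sqrt{k-1})\le|y|\sqrt{1+\log n}.$$
Since $n_\lambda\ge n_{\lambda'}$ for $\lambda<\lambda'$, inequality (S.6) yields
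$$|\langle S,m(y)\rangle|\le CK\ell\sqrt{D/q}\,|y|^2\le CK\ell^{-2}|y|^2 .$$

Apply this to each of the $q$ coordinates of $(v_i)_{i\le n}$, and let $m'$ be minus the sum of the resulting arrays. Then
$$\bar m'_{ij}=-\langle v_i,v_j\rangle,\qquad |m'_{ij}|\le|v_i||v_j|,\qquad |m'_i|^2\le9D|v_i|^2\le q .$$
So $m'$ is admissible, and (S.4) applied to $m'$ proves (S.5).

**Step 3: induction.** Let $b\ge2$, $w\in\mathcal A_b$, and let $m$ be admissible. In the integral for $\psi_b(w+\bar m)$, keep only the image of $\mathcal O_b$ under $x\mapsto x+v(x)$. By (S.2),
$$\psi_b(w+\bar m)\ge\int_{\mathcal O_b}\gamma_b(x+v)\det(I+\nabla v)\,\psi_{b-1}\{w-G_b(x)-(\langle v_i,v_j\rangle)\}\,dx .$$
For $\|A\|\le1/2$, the power series of the logarithm gives $\log\det(I+A)\ge\operatorname{tr}A-\|A\|_F^2$. Hence (S.2) and (S.3) imply
$$\log\frac{\gamma_b(x+v)\det(I+\nabla v)}{\gamma_b(x)}\ge\Big\{\operatorname{div}v-\sum_i\langle x_i^b-s_i^b,v_i\rangle\Big\}-C\frac{|m|^2}q .$$
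The term in braces is linear in $m$ and bounded on $\mathcal O_b$.

Restrict the integral further to the set in (A3), which does not depend on $m$. There, (S.5) holds at level $b-1$ and at the point $w-G_b(x)$. Apply Jensen's inequality under the probability proportional to $\gamma_b(x)\psi_{b-1}\{w-G_b(x)\}$ on that set. This proves (S.4), where $\langle S,m\rangle$ is the mean of the term in braces and
$$K_b=C+CK_{b-1}/\ell^2 .$$
Finally, $K_L\le2C+p^{C'}(C/\ell^2)^{L-1}$, which is bounded. $\square$

**Completion of the proof.** With $\mathcal E=\hat{\mathcal E}$, define, for light $i$ and $j\in N_i$,
$$m^{\rm o}_{ij}=\delta_iz_j,\qquad m^{\rm e}_{ij}=\tfrac12\delta_i\delta_j1\{j\notin H\},\qquad m^\pm=\pm m^{\rm o}+m^{\rm e},$$
and set
$$\rho_\pm=\exp\Big\{\pm\sum_{i\in H}\delta_i(z_i-\langle a,s_i\rangle)-\frac12\sum_{i\in H}\delta_i^2\Big\}\frac{\psi_L(U_L-\bar m^\pm)}{\psi_L(U_L)} .$$

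For fixed $\mathcal E$, replace $z_i$ by $z_i\pm\delta_i$ for light $i$, and replace $U_L$ by $U_L-\bar m^\pm$. This map has unit Jacobian and leaves every answer on $\mathcal E$ unchanged. The $\mathrm P_{\pm1}$-density at the image, divided by the $\mathrm P_0$-density at the original point, is $\rho_\pm$. Summing over $\mathcal E$, we find that, for any event $F$ determined by the transcript,
$$\mathrm E_0(\rho_\pm1_F)\le\mathrm P_{\pm1}(F).\tag{S.7}$$

Let $\Omega$ be the event that $U_L\in\mathcal A_L$ and $\max_i|z_i|\le2\ell$. By Lemma 1, $\mathrm P_0(\Omega^c)\le\ell^{-2}$. On $\Omega$, the entries of $m^\pm$ are at most $3\delta\ell\le1$ in absolute value, so $-m^\pm$ are admissible.

The tests of the second kind with $H'=H$ restrict to the admissible arrays $\pm m^{\rm e}/\delta^2$. Comparing (S.4) with (A2) gives
$$|\langle S,m^{\rm e}\rangle|\le\delta^2\{CQ/q+(|H|+1)\ell^2+1\}.$$
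Now add the inequalities (S.4) for $-m^+$ and $-m^-$. The terms $\langle S,m^{\rm o}\rangle$ cancel. Since $|H|\le CQ\ell^7/p$ and $\delta\le\ell^{-2}$, we obtain
$$\rho_+\rho_-\ge e^{-2\tau}\ \text{ on }\Omega,\qquad \tau=C(\delta^2Q\ell^9/p+\ell^{-2}).$$

We may assume $\tau\le1$, since otherwise the theorem is trivial. Put $y=e^\tau\rho_+$. On $\Omega$,
$$\rho_++\rho_-\ge e^{-\tau}(y+1/y)\ge e^{-\tau}\{2+(1-y)_+^2\}.$$
By (S.7), $\mathrm E_0(\rho_++\rho_-)\le2$. Therefore $\mathrm E_0\{(1-y)_+^21_\Omega\}\le C\tau$. Also $(1-\rho_+)_+\le(1-y)_++\tau$. Using (S.7) again,
$$\mathrm P_0(F)-\mathrm P_1(F)\le\mathrm E_0(1-\rho_+)_+\le C\sqrt\tau .$$
This proves Theorem 3. $\square$

### S2. Proof of Theorem 1

Take $\mu=0$, and condition on the training responses and the seed. Put $t=|\xi-\xi'|$. We may assume $0<t\le2\ell$.

We use the following *counting bound*. Suppose that two models have the same fixed new point and independent training vectors, and that the Kullback–Leibler divergence for each training vector is at most $k$. Then the transcripts are within $\sqrt{Qk}$ in total variation. To see this, reveal each training vector when it is first used. At most $2Q$ are revealed, so the chain rule and Pinsker's inequality apply.

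**Step 1: coupling the new observations.** Since $\operatorname{span}(W)\subset\mathcal F$, the law of $X_*$ given $P_{\mathcal F}X_*=\xi$ and $Y_*$ does not depend on $Y_*$. It is the law of $\xi+N(K\xi,\Lambda)$, where the normal vector lies in $\mathcal F^\perp$, $\|K\|\le\kappa^2$, and $\Lambda$ has spectrum in $[\kappa^{-1},\kappa]$. Write $p'=\dim\mathcal F^\perp\ge p-2r$.

Draw $y\sim N(K\xi',\Lambda)$, and put
$$h=(\xi'-\xi)+K(\xi'-\xi),\qquad x=\xi'+y-h .$$
Then $x$ has the conditional law associated with $\xi$, and $t\le|h|\le Ct$. Let $\Delta_0=\Delta-\lambda_{\min}(\Delta)I$, so that $\|\Delta_0\|=\theta$. With probability at least $1-Ce^{-c\ell^2}$,
$$\begin{gathered}
cp\le|y|^2\le Cp,\qquad |\langle\Lambda^{-1}(y-K\xi'),y\rangle-p'|\le C\ell\sqrt p,\\
|\langle x,h\rangle|\le Ct\ell,\qquad |\langle x,\Delta_0h\rangle|\le C\theta t\ell .
\end{gathered}\tag{S.8}$$

On this event, put $x'=\xi'+\lambda y$, with $\lambda>0$ chosen so that $|x'|=|x|$. Off the event, take $\lambda=1$. On (S.8) we have $\lambda^2|y|^2=|y|^2-2\langle x,h\rangle-|h|^2$, and hence $|\lambda-1|\le Ct\ell/p$.

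The map $y\mapsto\lambda y$ preserves rays. On each ray it sends the radius $s$ to $\{(s-c_1)^2+c_2\}^{1/2}$, where $|c_1|\le C\ell$ and $|c_2|\le C\ell^2$. It is therefore injective on (S.8), with Jacobian $\lambda^{p'-1}\{1+O(\ell^2/p)\}$. If $\varphi$ is the density of $y$, then on (S.8),
$$\log\frac{\varphi(\lambda y)\times\text{Jacobian}}{\varphi(y)}=(\lambda-1)\{p'-\langle\Lambda^{-1}(y-K\xi'),y\rangle\}+O(\ell^4/p)=O(\ell^3/\sqrt p).$$
So the law of $x'$ is within $C\ell^3/\sqrt p$ of the conditional law associated with $\xi'$.

It now suffices to compare the transcripts for fixed new points $x$ and $x'$ arising from (S.8). Their difference $\tilde h=x'-x=h+(\lambda-1)y$ satisfies
$$|\tilde h|\le Ct,\qquad |\langle x,\tilde h\rangle|\le Ct\ell,\qquad |\langle x,\Delta_0\tilde h\rangle|\le C\theta t\ell .\tag{S.9}$$
If $B^\top\xi=B^\top\xi'$, then also $B^\top\tilde h=0$.

**Step 2: a small rotation.** To prove (4.1), let $\bar x=x$. To prove (4.2), let $\bar x=(I-P_B)x$. In both cases, $\bar x$ and $\bar x+\tilde h$ have equal norms, of order $\sqrt p$.

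Let $O$ be the rotation in their plane that sends $\bar x+\tilde h$ to $\bar x$. Then $Ox'=x$. With $u=\bar x/|\bar x|$,
$$\|O-I-A\|_F\le Ct^2/p,\qquad A=(u\tilde h^\top-\tilde hu^\top)/|\bar x| .$$
The configurations $(x',X_1,\ldots,X_n)$ and $(x,OX_1,\ldots,OX_n)$ have the same distances. We may therefore fix the new point at $x$, and compare the training laws
$$N(Bf_{Y_i},\Delta)\qquad\text{and}\qquad N(OBf_{Y_i},O\Delta O^\top).$$
Their divergence is at most $Ct^2/p$, so the counting bound proves (4.1).

**Step 3: hiding the change in covariance.** In the case of (4.2), we have $OB=B$. If $\theta=0$, the two training laws coincide. Otherwise, put
$$a_1=\Delta_0\tilde h/|\bar x|,\quad w_1=u,\qquad a_2=-\theta\tilde h/|\bar x|,\quad w_2=\Delta_0u/\theta .$$
Then $|w_k|\le1$ and $|a_k|\le C\theta t/\sqrt p$. Up to a matrix of Frobenius norm at most $C\theta t^2/p$,
$$O\Delta O^\top-\Delta=A\Delta_0-\Delta_0A=\sum_{k=1}^2(a_kw_k^\top+w_ka_k^\top).$$
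Let $\tilde a_k$ be the projection of $a_k$ onto $x^\perp$. By (S.9), $|a_k-\tilde a_k|\le C\theta t\ell/p$.

With $c_0^2=1/(3\kappa)$, represent the original training vectors as
$$X_i=Bf_{Y_i}+c_0(\alpha_{i1}w_1+\alpha_{i2}w_2)+e_i+c_0g_i .$$
Here $\alpha_{ik}\sim N(0,1)$ and $g_i\sim N_p(0,I)$. The vector $e_i$ is centred normal with the positive semidefinite covariance $\Delta-c_0^2(w_1w_1^\top+w_2w_2^\top+I)$. All of these are independent. Define
$$X_i'=X_i+\alpha_{i1}\tilde a_1/c_0,\qquad X_i''=X_i'+\alpha_{i2}\tilde a_2/c_0 .$$
The vector $X_i''$ is normal with mean $Bf_{Y_i}$. Its covariance is within $C\theta t\ell/p$ of $O\Delta O^\top$ in Frobenius norm. By the counting bound, the transcripts for $(X_i'')$ and $(OX_i)$ are within $C\theta t\ell\sqrt Q/p$.

It remains to compare $(X_i)$ with $(X_i')$, and $(X_i')$ with $(X_i'')$. Condition on all $\alpha_{ik}$, $e_i$ and $\langle g_i,x\rangle$. The components of the training vectors along $x$ are then fixed, and are the same in all three models. Each distance, including a distance to $x$, is a function of at most three inner products between components in $x^\perp$.

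After division by $c_0$, each comparison has the form of Theorem 3 in dimension $p-1$, with $a=\tilde a_k/|\tilde a_k|$ and budget $3Q$. If $\tilde a_k=0$, there is nothing to prove. By normal tail bounds and (C3), the hypotheses of Theorem 3 hold, with $\kappa+1$ in place of $\kappa$ and
$$\delta=C\theta t\ell/\sqrt p,$$
outside an event of probability at most $Ce^{-c\ell^2}$. Each comparison therefore contributes at most $C\theta t\ell^6\sqrt Q/p+C/\ell$. This proves (4.2). $\square$

### S3. The remaining proofs

**Proof of Proposition 1.** Let $\Sigma=\Delta+BB^\top$. Given $X_*$, the summands of $\hat R_0$ are independent with mean $R_0$. Each has second moment at most $4\kappa^2\operatorname{tr}(\Sigma^2)\le Cp$. This proves the first bound when $m\ge1$. When $m=0$, it follows from $\mathrm E|R_0|^2\le C$.

For the second bound, the case $m\le p$ follows from $\mathrm E|R|^2+\|W\|^2\le C$. Otherwise, note that $(X-\mu,f_Y)$ has sub-Gaussian norm at most $C$. For $m>p$ independent copies of such a vector, the sample covariance has mean squared operator-norm error at most $Cp/m$ (Vershynin, 2018, Section 4.7). Also $\mathrm E|\hat\mu-\mu|^2\le Cp/m$. Each truncation at most doubles an operator-norm error. Hence $\|\hat W\|\le\kappa^2$ and $\mathrm E\|\hat W-W\|^2\le Cp/m$. Finally,
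$$\hat R-R=(\hat W-W)^\top(X_*-\mu)-\hat W^\top(\hat\mu-\mu),$$
where $X_*$ is independent of $\hat W$ and $\|\Sigma\|\le C$. $\square$

**Proof of Corollary 1.** Put $\xi=P_{\mathcal F}(X_*-\mu)$. Then $R$ is a function of $\xi$, and $P_B\xi$ is a function of $R_0$. Given $(\xi,Y_*)$, the transcript has law $\mathbb P_\xi$. Draw $T_0$ from $\mathbb P_0$ and $T_1$ from $\mathbb P_{P_B\xi}$. Integrate (4.1) and (4.2), using $\mathrm E|\xi|\le C$ and $\mathrm P(|\xi|>\ell)\le C/\ell$. $\square$

**Proof of Corollary 2.** The three expressions are the Bayes errors based on no data, on $R_0$, and on $X_*$, respectively. Corollary 1 gives the first two lower bounds, and the third is immediate. The Bayes rules in the last two cases are the signs of $R_0$ and $R$. Both variables have bounded densities, because $|B|\ge\kappa^{-1}$. Proposition 1 therefore gives the upper bounds. $\square$

**Proof of Theorem 2.** We may assume $B\ne0$. Suppose that $e\in\mathcal F$ is a unit vector, that $0<t\le1$, and that $\operatorname{TV}(\mathbb P_\xi,\mathbb P_{\xi+te})\le1/2$ for all $|\xi|\le1$. The targets at these two points differ by $tW^\top e$. So the two conditional risks sum to at least $t^2|W^\top e|^2/4$.

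By (C1) and (C2), the density of $P_{\mathcal F}(X_*-\mu)$ is at least $c$ on the ball of radius $2$ in $\mathcal F$. Integrating over $|\xi|\le1$ gives
$$\mathrm E|\tilde R-R|^2\ge ct^2|W^\top e|^2 .$$

We apply this twice. First take $|W^\top e|=\|W\|$ and $t=c\min(1,\sqrt{p/Q})$, and use (4.1). Next, if $(I-P_B)W\neq0$, take $e\perp\operatorname{span}(B)$ with $|W^\top e|=\|(I-P_B)W\|$. Take $t=c\min\{1,p/(\theta\ell^6\sqrt Q)\}$, and use (4.2). This proves (i).

For the lower bound in (ii), let $e_1,e_2$ be the first two coordinate vectors. Apply (i) with
$$B=(e_1,0,\ldots,0),\qquad \Delta^{-1}=I+\tfrac{\theta_0}2(e_1e_2^\top+e_2e_1^\top).$$
Here $\|\Delta-I\|\le\theta_0$, $\theta\le2\theta_0$, $\|W\|\ge1$ and $\|(I-P_B)W\|=\theta_0/2$.

For the upper bound, $\mathrm E|R-R_0|^2\le C\theta_0^2$ throughout the class. By Proposition 1, the estimates $0$, $\hat R_0$ and $\hat R$ have risks at most $C$, $C(p/Q+\theta_0^2)$ and $Cp^2/Q$, respectively. Use the one with the smallest bound. $\square$

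## References

Braverman, M., E. Hazan, M. Simchowitz, and B. Woodworth (2020). The gradient complexity of linear regression. *Conference on Learning Theory*.

Brennan, M., G. Bresler, and B. Huang (2021). De Finetti-style results for Wishart matrices: Combinatorial structure and phase transitions. Preprint.

Bubeck, S., J. Ding, R. Eldan, and M. Z. Rácz (2016). Testing for high-dimensional geometry in random graphs. *Random Structures & Algorithms 49*, 503–532.

Cesa-Bianchi, N., Y. Mansour, and O. Shamir (2015). On the complexity of learning with kernels. *Conference on Learning Theory*.

Cook, R. D. (2007). Fisher lecture: Dimension reduction in regression. *Statistical Science 22*, 1–26.

Cook, R. D. and L. Forzani (2008). Principal fitted components for dimension reduction in regression. *Statistical Science 23*, 485–501.

Cook, R. D., L. Forzani, and A. J. Rothman (2012). Estimating sufficient reductions of the predictors in abundant high-dimensional regressions. *The Annals of Statistics 40*, 353–384.

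de Silva, V. and J. B. Tenenbaum (2004). Sparse multidimensional scaling using landmark points. Technical report, Stanford University.

Fernández, M., D. P. Woodruff, and T. Yasuda (2019). Tight kernel query complexity of kernel ridge regression and kernel $k$-means clustering. *International Conference on Machine Learning*.

Gower, J. C. (1966). Some distance properties of latent root and vector methods used in multivariate analysis. *Biometrika 53*, 325–338.

Gower, J. C. (1968). Adding a point to vector diagrams in multivariate analysis. *Biometrika 55*, 582–585.

Jiang, T. and D. Li (2015). Approximation of rectangular beta-Laguerre ensembles and large deviations. *Journal of Theoretical Probability 28*, 804–847.

Kong, W. and G. Valiant (2018). Estimating learnability in the sublinear data regime. arXiv:1805.01626.

Musco, C. and C. Musco (2017). Recursive sampling for the Nyström method. *Advances in Neural Information Processing Systems 30*.

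Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wedin, P.-Å. (1973). Perturbation theory for pseudo-inverses. *BIT 13*, 217–232.

Williams, C. K. I. and M. Seeger (2001). Using the Nyström method to speed up kernel machines.*Advances in Neural Information Processing Systems 13*.

Xu, P. and T. Wang. On supervised reduction and its dual. *Statistica Sinica*, preprint SS-2017-0532, doi:10.5705/ss.202017.0532.

Zhang, Z., D. Yeung, J. T. Kwok, and E. Y. Chang (2008). Sliced coordinate analysis for effective dimension reduction and nonlinear extensions. *Journal of Computational and Graphical Statistics 17*, 225–242.
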